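# ON THE LIMITS OF THE METHOD OF PENALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how far the rates of Shen (1998) for penalized maximum likelihood can be improved when the penalty may be designed freely. The penalty does not depend on the sample size, and the criterion is maximized over the given parameter space. This space consists of root densities bounded away from zero and infinity, with sup-norm entropy $O(u^{-\alpha})$. For $\alpha=2$, a suitable bounded penalty always removes the logarithmic factor from the rate. For each $\alpha>2$, we construct a space on which no finite-valued penalty improves the rate $n^{-1/(2\alpha)}$: for some true density, along a subsequence of sample sizes, all values of the penalization coefficient fail at once. Up to a power of $\log n$, the same happens on balls of $W^{m,p}[0,1]^d$ with $p<\infty$ and $d/p<m<d/2$. If the smallest penalty within distance $r$ of a parameter may grow like $r^{-s}$, where $0<s<\alpha/2-1$, the best rate that can be guaranteed for all spaces with entropy $O(u^{-\alpha})$ is $n^{-(1+s)/(\alpha(2+s))}$.

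*Key words and phrases:* Baire category, lower bound, metric entropy, penalization, sieve, Sobolev space.

## 1. Introduction

A penalized estimate has two ingredients: a penalty, chosen once for the model, and a coefficient, tuned to the sample. Shen (1998) bounded its rate of convergence through an entropy integral, for general penalties that are finite at the true parameter. When the integral diverges at zero, the bound is slower than the minimax rate. Since penalties are meant to prevent overfitting, one might expect a better penalty to close this gap. We determine to what extent it can.

The closest earlier lower bounds concern unpenalized estimates. Birgé and Massart (1993) constructed spaces on which minimum contrast estimates are nearly as slow as the entropy integral predicts. Kur, Rakhlin and Guntuboyina (2020) and Kur, Gao, Guntuboyina and Sen (2024) found natural examples for least squares. Wang (2026) obtained exact rates in convex and Lipschitz regression. We borrow from this work the idea of placing the true parameter where noise is hard to fit, close to a point where it is easy to fit.

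Lower bounds for whole families of penalties are known in high-dimensional linear regression. See Zhang, Wainwright and Jordan (2017) for separable penalties and Celentano and Montanari (2022) for convex ones. In the other direction, complexity penalties on nets or sieves can attain optimal rates without a convergent entropy integral (Barron and Cover (1991), Barron, Birgé and Massart (1999)). Such penalties are infinite at most parameters. We know of no earlier lower bound that covers all finite penalties, or that shows this feature of complexity penalties to be necessary.

Let $Y_1,\dots,Y_n$ be independent with density $\theta_0^2$ relative to a probability measure $\mu$. The parameter $\theta_0$ lies in a set $\Theta$ of positive root densities. Let $P_n$ be the empirical measure and $L_n(\theta)=P_n\log\theta^2$. Let $h(\theta,\theta')=\|\theta-\theta'\|_2$ be the Hellinger distance, and $B(\theta,r)$ the closed $h$-ball in $\Theta$.

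A *penalty* is any function $J:\Theta\to[0,\infty]$, not identically infinite, that depends on neither $n$ nor the data. It is *finite* if it never takes the value $\infty$. We assume no convexity, continuity or symmetry. A penalized estimate is a point $\hat\theta_n\in\Theta$ with $J(\hat\theta_n)<\infty$ and
$$
L_n(\hat\theta_n)-\lambda_nJ(\hat\theta_n)\ \ge\ \sup_{\theta\in\Theta,\ J(\theta)<\infty}\{L_n(\theta)-\lambda_nJ(\theta)\}-a_n. \tag{1.1}
$$
If $\Theta$ has bracketing entropy $O(u^{-\alpha})$, Corollary 1 of Shen (1998) gives the rates
$$
n^{-1/(2+\alpha)}\quad(\alpha<2),\qquad n^{-1/4}(\log n)^{1/2}\quad(\alpha=2),\qquad n^{-1/(2\alpha)}\quad(\alpha>2). \tag{1.2}
$$
They already hold for $J\equiv0$ (Wong and Shen (1995)).

We work with root densities that are bounded away from zero and infinity, and measure entropy in the sup-norm. In this setting, the logarithm at $\alpha=2$ can always be removed by a bounded penalty. For $\alpha>2$, the rate in (1.2) is exactly the best that finite penalties can guarantee in general. We also find the best general rate for penalties with a prescribed polynomial growth.

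Our lower bounds hold along subsequences, and for all coefficients simultaneously. Let $\widehat\Theta_n(a)$ be the set of points that satisfy (1.1) with $a_n=a$ for at least one $\lambda_n\in[0,\infty)$. For a positive sequence $\varepsilon_n$, we say that $J$ **misses $\theta_0$ by $\varepsilon_n$** if
$$
\limsup_{n\to\infty}\ P_{\theta_0}\big(\widehat\Theta_n(\varepsilon_n^2)\cap B(\theta_0,\varepsilon_n)=\emptyset\big)=1, \tag{1.3}
$$
using inner probability if necessary. Such a bound covers cross-validation, and even a choice of $\lambda_n$ that uses $\theta_0$. A property holds for *generic* $\theta_0$ if it holds on a dense $G_\delta$ subset of $\Theta$.

Section 2 states the results for three examples. Section 3 gives general lower and upper bounds, and Section 4 compares penalties with sieves. The examples are worked out in Section 5, and the general results are proved in Section 6.

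## 2. Examples

To measure the growth of a penalty, put
$$
j(\theta,r)=\inf\{J(\theta'):\theta'\in B(\theta,r)\}.
$$
We say that $J$ has **order $s\ge0$** if $\sup_{0<r\le1}r^sj(\theta,r)<\infty$ for each $\theta\in\Theta$. Every finite penalty has order $0$.

For $m>0$, let $\delta_\ell=2^{-\ell m}$. A cube of level $\ell$ is a dyadic subcube of $[0,1]^d$ with side $2^{-\ell}$. Fix a nonzero $G\in C_c^\infty((0,1)^d)$ with $\|G\|_\infty\le1$ that is orthogonal to the polynomials of degree less than $m$. Let $G_Q$ be its copy on the cube $Q$, with the same sup-norm. A *wave of level $\ell$* is a function
$$
g=\delta_\ell\sum_{Q\text{ of level }\ell}\pm G_Q,
$$
with any choice of signs. For $f$ with $\int f=0$ and $\|f\|_2\le1$, put $\Phi(f)=(1-\|f\|_2^2)^{1/2}+f$, so that $\|\Phi(f)\|_2=1$.

**Example 1. Sobolev balls**

Let $2\le p<\infty$ and $mp>d$, and let $\mu$ be Lebesgue measure on $[0,1]^d$. Write $[f]$ for the usual seminorm of $W^{m,p}$. Thus $[f]^p=\sum_{|\nu|=m}\int|D^\nu f|^p$ for integer $m$, and otherwise
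$$
[f]^p=\sum_{|\nu|=\lfloor m\rfloor}\iint\frac{|D^\nu f(x)-D^\nu f(y)|^p}{|x-y|^{d+(m-\lfloor m\rfloor)p}}\,dx\,dy .
$$
For a fixed $R>0$, take
$$
\Theta=\{\theta\in W^{m,p}[0,1]^d:\ \theta\ge1/2,\ \|\theta\|_2=1,\ [\theta]\le R\}.
$$
The minimax rate is the classical $n^{-m/(2m+d)}$ (see, e.g., Yang and Barron (1999)).

**Proposition 1.** (i) *If $2m\ge d$, some bounded penalty with non-random $\lambda_n$ attains the rate $n^{-m/(2m+d)}$ uniformly over $\Theta$.*

(ii) *If $2m<d$ and $\varepsilon_n=o\big(n^{-m/(2d)}(\log n)^{-p-1/2}\big)$, then every finite penalty misses a generic $\theta_0\in\Theta$ by $\varepsilon_n$.*

Hence this ball admits a rate-optimal finite penalty if and only if $2m\ge d$. The condition $2m>d$ in Example 1 of Shen (1998) can be relaxed here to include equality, and no further.

**Example 2. A lacunary Hölder class**

Let $d=1$ and $0<m<1/2$. Let $\Theta$ consist of all functions
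$$
\Phi\Big(\tfrac12\sum_{\ell\in S}g_\ell\Big),
$$
where $g_\ell$ is a wave of level $\ell$. The index set $S\subset\{\ell_0,\ell_0+1,\dots\}$ may be finite or infinite, but must satisfy $\ell'\ge\ell^2$ whenever $\ell<\ell'$ both belong to it. Here $\ell_0$ is a large constant. This space lies in a Hölder ball of exponent $m$, so $\alpha=1/m$.

**Proposition 2.** *Let $0<s<1/(2m)-1$ and $\eta_n=n^{-m(1+s)/(2+s)}$. Some penalty of order $s$ attains the rate $\eta_n$ uniformly over $\Theta$. If $\varepsilon_n=o(\eta_n)$, every penalty of order $s$ misses a generic $\theta_0$ by $\varepsilon_n$.*

As $s$ runs through its range, $\eta_n$ moves from the rate $n^{-m/2}$ in Proposition 1 of Shen (1998) to the rate $n^{-m/(2m+1)}$.

**Example 3. A product model**

Let $\alpha>2$ and $m=1/\alpha$. An observation is $Y=(Z,\xi_1,\zeta_1,\xi_2,\zeta_2,\dots)$. Under $\mu$ its coordinates are independent, $Z$ is uniform on $[0,1)$, and the others are uniform signs. Among the $\pm1$-valued functions that are constant on the intervals of level $\ell$, fix a maximal set $\mathcal C_\ell$ whose pairwise $L_2$ distances are at least $1/20$.

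Choose positive integers $a,a',k_1$, in this order, such that
$$
\max\big(2^{-am},\,2^{1-a(1/2-m)}\big)\le\tfrac1{16},\qquad 2^{m(a'-a)}\ge200,\qquad k_1>a+a'. \tag{2.1}
$$
Put $k_{i+1}=2k_i-a'$. A parameter is a sequence $(x_1,\sigma_1,x_2,\sigma_2,\dots)$ with $\sigma_i\in\{0,1\}$ and $x_i\in\mathcal C_{\ell_i}$, where $\ell_i=k_i+a\sigma_{i-1}$ and $\sigma_0=0$. Its density is
$$
\theta^2(Y)=\prod_{i\ge1}\big(1+\delta_{\ell_i}x_i(Z)\xi_i\big)\big(1+\delta_{k_i}\sigma_i\zeta_i\big). \tag{2.2}
$$

**Proposition 3.** *The root densities in (2.2) are uniformly bounded away from zero and infinity and have sup-norm entropy $O(u^{-\alpha})$. There is a $c>0$ such that every finite penalty misses some $\theta_0\in\Theta$ by $cn^{-1/(2\alpha)}$.*

In this model, then, no finite penalty has a better worst-case rate than the zero penalty, even by a slowly growing factor.

## 3. Convergence Properties

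The letters $c$ and $C$ denote positive constants that may change from line to line.

**Assumption A.** For some $b_0$, every $\theta\in\Theta$ satisfies $1/b_0\le\theta\le b_0$. The set $\Theta$ is closed in the sup-norm, and distinct members are at positive Hellinger distance. For $0<u\le1$, it can be covered by $\exp(Cu^{-\alpha})$ sup-norm balls of radius $u$.

Under this assumption $\Theta$ is compact, the two metrics define the same topology, and $L_n$ is continuous. Moreover,
$$
h^2(\theta,\theta_0)\le E_{\theta_0}\{L_n(\theta_0)-L_n(\theta)\}\le Ch^2(\theta,\theta_0),\qquad 
\operatorname{Var}_{\theta_0}\{L_n(\theta_0)-L_n(\theta)\}\le \frac Cn h^2(\theta,\theta_0). \tag{3.1}
$$

### 3.1. Lower bounds

Fix an integer $N\ge2$, and put $n_\ell=N^\ell$ and $\delta_\ell=n_\ell^{-1/\alpha}$. This agrees with Section 2 when $N=2^d$ and $\alpha=d/m$.

**Assumption B.** (Noise can be fitted near a dense set.) There is a dense set of points $u\in\Theta$, each with nonempty finite sets $T_\ell\subset B(u,\delta_\ell)$, defined for large $\ell$, that have the following property. For every $\beta>0$ there are $\rho,\gamma\in(0,1]$ such that, for all large $\ell$, all $\theta_0\in\Theta$ and $n=n_\ell$,
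$$
P_{\theta_0}\Big(\max_{y\in T_\ell}\ \min_{B(y,\rho\delta_\ell)}L_n\ \ge\ L_n(u)+\gamma\delta_\ell\Big)\ge1-\beta. \tag{3.2}
$$

**Assumption C.** (At some nearby points it cannot.) There is a $q\ge0$ with the following property. For each $u$ in Assumption B, each $\beta>0$ and each sufficiently small $\rho>0$, there are $c_0\in(0,\rho/2]$ and $C_0$ such that, for all large $k$ and all $t\in T_k$, some $\theta_0\in B(t,\rho\delta_k/2)$ satisfies
$$
P_{\theta_0}\Big(\max_{B(\theta_0,\,c_0\tau^q\delta_k)}L_n\ \le\ L_n(\theta_0)+\tau\delta_\ell+C_0\big(\delta_k^2+n_k/n\big)\Big)\ge1-\beta \tag{3.3}
$$
whenever $\ell>k$, $n=n_\ell$ and $0<\tau\le1$.

Neither assumption involves the penalty.

**Theorem 1.** *Suppose Assumptions A–C hold with $\alpha>2$, and let $J$ have order $s$, where $0\le s<\alpha/2-1$. Put*
$$
r_n=\begin{cases}n^{-1/(2\alpha)}(\log n)^{-q-1/2},& s=0,\\[2pt] n^{-(1+s+qs)/(\alpha(2+s))},& s>0.\end{cases}
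$$
*If $\varepsilon_n=o(r_n)$, then $J$ misses a generic $\theta_0$ by $\varepsilon_n$.*

The proof sets two competitors against every point near $\theta_0$. One fits the noise, and the other has a small penalty. A single weighted average of the two has a larger log-likelihood and no larger penalty, so the value of $\lambda_n$ is irrelevant. To escape this comparison at all fine scales, $J$ would have to grow faster than its order permits.

### 3.2. Upper bounds

Under Assumption A, choose finite sets $\Theta_1\subset\Theta_2\subset\cdots\subset\Theta$ such that $\Theta_\ell$ is a $2^{-\ell}$-net in the sup-norm and $\log|\Theta_\ell|\le C2^{\ell\alpha}$. Put
$$
d_\ell(\theta)=\min_{\theta'\in\Theta_\ell}h(\theta,\theta')\le2^{-\ell},\qquad \operatorname{dep}(\theta)=\inf\{\ell:\theta\in\Theta_\ell\},
$$
with $\inf\emptyset=\infty$.

**Theorem 2.** *Suppose Assumption A holds, and consider either of the following cases.*

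(i) *$\alpha=2$, with*
$$
J(\theta)=\sum_{\ell\ge1}\ell^{-2}2^\ell d_\ell(\theta),\qquad\lambda_n=Kn^{-1/2}(\log n)^2,\qquad\eta_n=n^{-1/4}.
$$

(ii) *$\alpha>2$ and $0<s\le\alpha/2-1$, with*
$$
J(\theta)=2^{s\operatorname{dep}(\theta)},\qquad\lambda_n=Kn^{-(1+s)/\alpha},\qquad\eta_n=n^{-(1+s)/(\alpha(2+s))}.
$$

*For each sufficiently large constant $K$ there is a $C$ such that, for large $n$, every estimate satisfying (1.1) with $a_n\le\eta_n^2$ obeys*
$$
\sup_{\theta_0\in\Theta}P^*_{\theta_0}\big(h(\hat\theta_n,\theta_0)\ge C\eta_n\big)\le\exp(-n\eta_n^2),
$$
*where $P^*$ is outer probability.*

The penalty in (i) is continuous and bounded by $\pi^2/6$. The penalty in (ii) has order $s$, since $j(\theta,r)\le(2/r)^s$. It is a variant of the complexity penalties cited in Section 1, and it shows that Theorem 1 is sharp when $q=0$ and $s>0$.

## 4. Penalty and its Connection with Sieves

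The bounds of Shen (1998) require $J(\theta_0)<\infty$. Under Assumptions A–C with $\alpha>2$, a penalty that improves the exponent in (1.2) must violate this requirement at most parameters.

**Corollary 1.** *Suppose Assumptions A–C hold with $\alpha>2$, and let $b>1/(2\alpha)$. Suppose that estimates satisfying (1.1) with $a_n\le n^{-2b}$, for some possibly random $\lambda_n$, have $h(\hat\theta_n,\theta_0)=O_P(n^{-b})$ for every $\theta_0\in\Theta$. Then $J(\theta_0)=\infty$ for generic $\theta_0$.*

No such restriction applies when the penalty is used to define a sieve.

**Corollary 2.** *Suppose Assumption A holds with $\alpha>2$, and let $J=1-1/\operatorname{dep}$, which takes values in $[0,1]$. For suitable non-random $t_n$, the maximizer of $L_n$ over $\{J\le t_n\}$ has rate $n^{-1/(2+\alpha)}$ uniformly over $\Theta$.*

Thus, in Example 1 with $2m<d$, one bounded function is rate optimal as a constraint and polynomially suboptimal as a penalty, whatever coefficient is used.

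The lower bounds are specific to the form (1.1). They do not cover penalties whose shape changes with $n$, or maximization over a space larger than $\Theta$. We do not claim that the power of $\log n$ in Proposition 1(ii) is sharp.

## 5. Applications

### 5.1. Common estimates for Examples 1 and 2

Assume $2m<d$. In Example 2, put $p=\infty$ and let $[f]$ be the Hölder seminorm. Let $[f]_Q$ be the seminorm on a cube $Q$. The $\ell_p$ norm of $([f]_Q)$ over the cubes of one level is at most $[f]$.

We use a standard consequence of polynomial approximation (Dupont and Scott (1980)), Sobolev embedding and scaling. For each level $i$ there is a function $\Pi_if$ that, on each cube $Q$ of level $i$, is a polynomial of degree less than $m$ and satisfies
$$
\sup_Q|f-\Pi_if|\le C\delta_i|Q|^{-1/p}[f]_Q .
$$
Equivalence of norms on polynomials then gives
$$
\sup_Q|f|\le C\big(|Q|^{-1/2}\|f\|_{L_2(Q)}+\delta_i|Q|^{-1/p}[f]_Q\big). \tag{5.1}
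$$

Let $H_i$ be the histogram of level $i$, equal to $P_n(Q)/|Q|$ on $Q$. For uniformly bounded densities, $E\|H_i\|_2^2\le C(1+2^{id}/n)$. Since $\|H_i\|_1=1$, interpolation gives $\|H_i\|_{p'}\le\|H_i\|_2^{2/p}$, where $1/p+1/p'=1$. Summing over cubes and using Hölder's inequality, we obtain
$$
\|f-\Pi_if\|_2\le C\delta_i[f],\qquad P_n|f-\Pi_if|\le C\delta_i\|H_i\|_2^{2/p}[f], \tag{5.2}
$$
$$
P_n|f|\le C\big(\|H_i\|_2\|f\|_2+\delta_i\|H_i\|_2^{2/p}[f]\big). \tag{5.3}
$$

Waves have uniformly bounded seminorms. For integer $m$ this follows by scaling. Otherwise it follows from
$$
|D^\nu g(x)-D^\nu g(y)|\le C2^{-\ell(m-\lfloor m\rfloor)}\min(1,2^\ell|x-y|),\qquad|\nu|=\lfloor m\rfloor. \tag{5.4}
$$
In Example 1 we scale $G$ so that $[g]\le1$ for all waves. A wave $g$ of level $\ell$ has $\|g\|_\infty\le\delta_\ell$ and $\|g\|_2=\delta_\ell\|G\|_2$. It is orthogonal to $\Pi_\ell f$, so
$$
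|\langle g,f\rangle|\le C\delta_\ell^2[f]. \tag{5.5}
$$

A root density $\theta\ge1/2$ equals $\Phi(f_\theta)$, where $f_\theta=\theta-\int\theta$ and $\|f_\theta\|_2^2\le3/4$. For two such root densities,
$$
\|f_\theta-f_{\theta'}\|_2\le h(\theta,\theta')\le2\|f_\theta-f_{\theta'}\|_2. \tag{5.6}
$$

*Assumption A.* In Example 1, the entropy bound with $\alpha=d/m$ is Theorem 5.2 of Birman and Solomjak (1967). The ball is bounded by (5.1), and closed by lower semicontinuity of the seminorm.

In Example 2, summing (5.4) over levels shows that $\Theta$ lies in a Hölder ball, whose entropy is $O(u^{-1/m})$. For large $\ell_0$, all members of $\Theta$ exceed $1/2$. Finally, $\Theta$ is a continuous image of a closed subset of a product of finite sets, so it is compact.

*Assumption B.* In Example 1, take the points $u$ with $\min u>1/2$ and $[u]<R$, and put $b=\min(1/2,R-[u])$. These points are dense, because $\Phi((1-z)f_\theta)\ge(1-z)\theta+z$ for $0<z<1$. In Example 2, take the points $u$ with finite index set, and put $b=1/2$. In both cases let
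$$
T_\ell=\{\Phi(f_u+bg):g\text{ a wave of level }\ell\}.
$$
For large $\ell$ this set lies in $\Theta$, and hence in $B(u,\delta_\ell)$ by (5.6).

Let $n=2^{\ell d}$. By (5.5), each $y\in T_\ell$ satisfies $y-u=bg+O(\delta_\ell^2)$ uniformly. Expanding the logarithm and optimizing the signs gives
$$
\max_{y\in T_\ell}L_n(y)-L_n(u)=2b\delta_\ell W+O(\delta_\ell^2),\qquad W=\sum_{Q\text{ of level }\ell}|P_n(G_Q/u)|.
$$
There are $n$ cubes. With probability bounded below, a given cube contains exactly one observation, and that observation lies where $|G_Q|\ge\|G\|_\infty/2$. Hence $EW\ge c$. Changing one observation changes $W$ by at most $C/n$, so $\operatorname{Var}W\le C/n$ by the Efron–Stein inequality. Therefore, for some $\gamma\in(0,1]$,
$$
\max_{T_\ell}L_n\ge L_n(u)+2\gamma\delta_\ell
$$
with probability tending to one, uniformly in $\theta_0$.

Now apply (5.3) at level $\ell+i$, together with Markov's inequality for $\|H_{\ell+i}\|_2$. With probability at least $1-\beta/2$, for all $y\in T_\ell$ and $\theta\in B(y,\rho\delta_\ell)$,
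$$
|L_n(\theta)-L_n(y)|\le4P_n|\theta-y|\le C_\beta\delta_\ell\big(2^{id/2}\rho+2^{-i(m-d/p)}\big).
$$
Here $C_\beta$ does not depend on $i$ or $\rho$. Since $m>d/p$, we can choose first $i$ and then $\rho$ so that the right side is at most $\gamma\delta_\ell$. This proves (3.2).

### 5.2. The three examples

**Example 1. Sobolev balls**

Part (i) of Proposition 1 follows from (1.2) when $2m>d$, and from Theorem 2(i) when $2m=d$. For part (ii), we verify Assumption C with $q=p$.

We first find a point near $t\in T_k$ whose Hellinger neighborhoods are small in the Sobolev seminorm. The set $\mathcal K=\{f\in W^{m,p}:\int f=0,\ [f]\le R\}$ is closed, convex and symmetric in $L_2$. By (5.5), there is a constant $A\ge1$ such that
$$
|\langle g,f-f'\rangle|\le(A-1)\|g\|_2^2
$$
for all waves $g$ and all $f,f'\in\mathcal K$. Take a wave $g$ of level $k+i$, with $i$ fixed so that $2A\|g\|_2\le\rho\delta_k/2$. Let $f^*$ be the $L_2$ projection of $f_t+Ag$ onto $\mathcal K$, and put $w=f_t+Ag-f^*$.

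Since $f_t\in\mathcal K$, both $\|w\|_2$ and $\|f^*-f_t\|_2$ are at most $A\|g\|_2$. Since $Rg\in\mathcal K$,
$$
M:=\langle w,f^*\rangle=\max_{f\in\mathcal K}\langle w,f\rangle\ge R\langle w,g\rangle\ge R\|g\|_2^2 .
$$
Put $\theta_0=\Phi(f^*)$. As $k\to\infty$, we have $f^*\to f_u$ in $L_2$, uniformly in $t$. By (5.1) the convergence also holds in the sup-norm. For large $k$ it follows that $\theta_0\in\Theta$, and $h(\theta_0,t)\le\rho\delta_k/2$ by (5.6).

Let $\theta\in B(\theta_0,r)$ and $F=(f_\theta+f^*)/2$. By homogeneity,
$$
M[F]/R\ \ge\ \langle w,F\rangle\ \ge\ M-r\|w\|_2/2 ,
$$
so $[F]/R\ge1-Cr/\delta_k$. The seminorm is the $L_p$ norm of a linear image of its argument. Clarkson's inequality for $p\ge2$ therefore gives $[(f_\theta-f^*)/2]^p+[F]^p\le R^p$, and hence
$$
[\theta-\theta_0]\le C(r/\delta_k)^{1/p}. \tag{5.7}
$$

We next bound the likelihood. Let $n=2^{\ell d}$ and $\nu_n(f)=(P_n-P_{\theta_0})(f/\theta_0)$. The inequality $\log z\le z-1$ gives
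$$
L_n(\theta)-L_n(\theta_0)\le2\nu_n(\theta-\theta_0).
$$
Let $X_i$ be the norm of $\nu_n$ on the piecewise polynomials of level $i$ and degree less than $m$, equipped with the $L_2$ norm. Expansion in an orthonormal basis gives $EX_i^2\le C2^{id}/n$. Telescoping through $\Pi_0f,\dots,\Pi_\ell f$ and using (5.2),
$$
|\nu_n(f)|\le X_0\|f\|_2+C[f]\Big(\sum_{i=0}^\ell\delta_iX_i+\delta_\ell\|H_\ell\|_2^{2/p}\Big).
$$
Since $m<d/2$, the expression in parentheses has expectation $O(\delta_\ell)$. By Markov's inequality and (5.7), with probability at least $1-\beta$,
$$
\max_{B(\theta_0,r)}L_n-L_n(\theta_0)\le C_\beta\big\{n^{-1/2}r+\delta_\ell(r/\delta_k)^{1/p}\big\}.
$$
Take $r=c_0\tau^p\delta_k$ with $c_0$ small. Then $n^{-1/2}r\le\delta_k^2+1/n$, and (3.3) follows. Theorem 1 with $s=0$ completes the proof of Proposition 1.

**Example 2. A lacunary Hölder class**

We verify Assumption C with $q=0$, $\theta_0=t$ and $c_0=\rho/2$. Suppose the expansions of $\theta$ and $t\in T_k$ first differ at level $i$. If $i$ belongs to exactly one of the two index sets, then
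$$
h(\theta,t)\ge\tfrac12\|G\|_2(\delta_i-\delta_{i+1}-C\delta_{i^2})\ge c_1\delta_i .
$$
If it belongs to both, then
$$
h(\theta,t)\ge\|G\|_2(2^{-i/2}\delta_i-C\delta_{i^2})>0 .
$$
The last inequality in each display holds because $\ell_0$ is large.

Let $\rho<c_1$ and $\theta\in B(t,\rho\delta_k)$. The first case cannot occur with $i\le k$. For large $k$, the second cannot occur with $i<k$, because $i$ would then belong to the fixed finite index set of $u$. So $\theta$ agrees with $t$ below level $k$ and contains a wave of level $k$. It is therefore within $C\delta_{k^2}\le C\delta_k^2$ of a member of $T_k$ in the sup-norm.

The set $T_k$ has $2^{n_k}$ members, and each likelihood ratio has mean one. Hence
$$
P_t\big(\max_{T_k}L_n>L_n(t)+n_k/n\big)\le(2/e)^{n_k}\to0 .
$$
This proves (3.3). Proposition 2 follows from Theorems 1 and 2(ii).

**Example 3. A product model**

Here we argue directly, which avoids the logarithm in Theorem 1.

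*Entropy and separation.* The products (2.2) converge uniformly and are uniformly bounded away from zero and infinity. Deleting the factors with amplitude at most $\delta_\ell$ changes $\theta$ by $O(\delta_\ell)$ in the sup-norm. At most $\exp(C2^\ell)$ different products remain. This gives the entropy bound.

Under $\theta$ we have $E(\xi_i\mid Z)=\delta_{\ell_i}x_i(Z)$ and $E\zeta_i=\delta_{k_i}\sigma_i$. Distinct members of $\mathcal C_\ell$ are at $L_1$ distance at least $1/800$. So if two parameters first differ at $x_i$ or $\sigma_i$, then
$$
2h(\theta,\theta')\ge\|\theta^2-\theta'^2\|_1\ge\delta_{k_i+a}/800. \tag{5.8}
$$

*Choice of $\theta_0$.* For a finite initial string $w$, let $j(w)$ be the infimum of $J$ over the parameters that begin with $w$. Call a string $(w,x)$, ending with some $x_i=x$, *favorable* if there is a $\sigma\in\{0,1\}$ such that
$$
j(w,x,\sigma,y)+j(w)\le2j(w,x)\quad\text{for every admissible }y. \tag{5.9}
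$$
We claim that every string has a favorable extension. If $(w,x)$ is not favorable, choose $\sigma$ with $j(w,x,\sigma)=j(w,x)$. Then some $y$ satisfies
$$
j(w,x,\sigma,y)-j(w,x,\sigma)>j(w,x)-j(w)\ge0 .
$$
If this step could be repeated forever, it would produce a parameter along which these increments increase strictly, so that $j\to\infty$. But $j$ is bounded along that parameter by its finite penalty. This proves the claim.

We can therefore choose $\theta_0$ with infinitely many favorable initial strings $(w,x)$, each followed by $1-\sigma$, where $\sigma$ is as in (5.9). Consider one of them, ending at stage $i$, and put
$$
\Delta=\delta_{k_i},\qquad \ell=k_{i+1}+a\sigma,\qquad \ell'=k_{i+1}+a(1-\sigma),\qquad n=2^{\ell}.
$$
By (2.1), $200\Delta^2\le\delta_\ell=n^{-m}\le2^{ma'}\Delta^2$. Limits below are taken along these values of $i$, under $P_{\theta_0}$.

Let $\hat y$ maximize $P_n(y(Z)\xi_{i+1})$ over $y\in\mathcal C_\ell$. Choose a non-random string $(w,x'',\sigma'',y'')$ at which $j$ equals $j(w)$. Let $A_0,A_1,A_2$ be the sets of parameters that begin, respectively, with
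$$
(w,x,1-\sigma),\qquad(w,x,\sigma,\hat y),\qquad(w,x'',\sigma'',y'').
$$
By (5.9),
$$
\tfrac12\big(\inf_{A_1}J+\inf_{A_2}J\big)\le\inf_{A_0}J. \tag{5.10}
$$

*Comparison of likelihoods.* Let $\Lambda_n$ be the common contribution of the stages before $i$ to $L_n$. With probability tending to one, uniformly on $A_0\cup A_1\cup A_2$,
$$
\big|L_n(\theta)-\Lambda_n-\Gamma_n(\theta)\big|\le5\Delta^2,\qquad\Gamma_n(\theta):=\delta_{\ell_{i+1}}P_n\big(x_{i+1}(Z)\xi_{i+1}\big). \tag{5.11}
$$
To see this, note that each of the two factors at stage $i$ is one of a bounded number of non-random functions. Its contribution has mean at most $2\Delta^2$ in absolute value, and standard deviation $O(\Delta n^{-1/2})=o(\Delta^2)$. The same calculation shows that the factor involving $\zeta_{i+1}$ contributes $o_P(\Delta^2)$. The later stages, and the error from linearizing the factor involving $\xi_{i+1}$, contribute $O(\Delta^4)$.

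On $A_2$ we have $\Gamma_n=o_P(\Delta^2)$, since $y''$ is non-random. For the other two sets, put
$$
M_v=\sum_{I\text{ of level }v}\big|P_n\big(1_I(Z)\xi_{i+1}\big)\big|\le1 .
$$
We have $EM_{\ell-a}\le2^{-a/2}+\delta_{k_{i+1}}$, and $\operatorname{Var}M_{\ell-a}=O(1/n)$ by the Efron–Stein inequality. On $A_0$, $\Gamma_n\le\delta_{\ell'}M_{\ell'}$, where $\ell'=\ell\pm a$. For either sign, (2.1) shows that this is at most $\delta_\ell/16$ with probability tending to one.

For $A_1$, observe that $M_\ell$ is at least the fraction of the $n$ intervals that contain exactly one observed $Z$. This fraction tends to $e^{-1}$ in probability. The histogram of $Z$ satisfies $\|H_\ell\|_2^2\to2$ in probability, since the events that two given observations share an interval are pairwise independent. By maximality, $\mathcal C_\ell$ contains a function within $L_2$ distance $1/20$ of the best sign function. Hence, with probability tending to one,
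$$
\Gamma_n\ge\delta_\ell\big(M_\ell-\|H_\ell\|_2/20\big)\ge\delta_\ell/4\quad\text{on }A_1 .
$$
Together with (5.11), these bounds give, with probability tending to one,
$$
\tfrac12\big(\inf_{A_1}L_n+\inf_{A_2}L_n\big)-\sup_{A_0}L_n\ \ge\ \delta_\ell/16-11\Delta^2\ >\ \Delta^2. \tag{5.12}
$$

For every $\lambda\ge0$ and $v=1,2$, we have $\sup_\Theta(L_n-\lambda J)\ge\inf_{A_v}L_n-\lambda\inf_{A_v}J$. Averaging over $v$ and using (5.10) and (5.12) shows that $A_0\cap\widehat\Theta_n(\Delta^2)=\emptyset$. By (5.8), $A_0$ contains $B(\theta_0,cn^{-m/2})$ for a small $c$ that does not depend on $J$. We may also take $c^2n^{-m}\le\Delta^2$. This proves Proposition 3.

## 6. Appendix

**Proof of Theorem 1.**

*Step 1: Reduction.* Let $\underline J(\theta)=\lim_{r\downarrow0}j(\theta,r)$ be the lower semicontinuous envelope of $J$. It has order $s$, because $\underline J\le J$. Since $L_n$ is continuous, replacing $J$ by $\underline J$ leaves the supremum in (1.1) unchanged, and so can only enlarge $\widehat\Theta_n(a)$. We may therefore assume that $J$ is lower semicontinuous. The infimum defining $j(\theta,r)$ is then attained.

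*Step 2: Choice of scale.* By compactness and lower semicontinuity, the sets
$$
F_M=\{\theta:\ j(\theta,r)\le Mr^{-s}\text{ for all }0<r\le1\},\qquad M=1,2,\dots,
$$
are closed. They cover $\Theta$. Fix a nonempty open $U\subset\Theta$ and a $\beta>0$. By Baire's theorem, some $F_M$ contains a nonempty open set $V\subset U$. Take $u\in V$, $\rho$ and $\gamma$ as in Assumption B. Decreasing $\rho$ preserves (3.2), so we may assume that Assumption C applies as well.

For large $\ell$ we have $T_\ell\subset V$. Define
$$
\varphi_\ell=j(u,2\delta_\ell),\qquad\psi_\ell=\max_{y\in T_\ell}j(y,\rho\delta_\ell),\qquad D_\ell=\psi_\ell-\varphi_{\ell-1}.
$$
Inclusion of the balls gives
$$
0\le\varphi_{\ell-1}\le\varphi_\ell\le\psi_\ell\le M(\rho\delta_\ell)^{-s}.
$$
Thus the sequence $\delta_\ell^sD_\ell$ is nonnegative and bounded. Taking a term that is at least half the supremum of a tail, we find arbitrarily large $k$ such that
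$$
\delta_i^sD_i\le2\delta_k^sD_k\quad\text{for all }i\ge k .
$$
From now on, $k$ tends to infinity through such values.

For $\ell\ge k$, put $\kappa_\ell=2\sum_{i=k}^\ell(\delta_k/\delta_i)^s$. Since $\varphi_i-\varphi_{i-1}\le D_i$,
$$
\psi_\ell-\varphi_{k-1}=D_\ell+\sum_{i=k}^{\ell-1}(\varphi_i-\varphi_{i-1})\le\kappa_\ell D_k .
$$
Equivalently,
$$
\kappa_\ell^{-1}\psi_\ell+(1-\kappa_\ell^{-1})\varphi_{k-1}\le\psi_k. \tag{6.1}
$$
Choose $t\in T_k$ with $j(t,\rho\delta_k)=\psi_k$, and $v\in B(u,2\delta_{k-1})$ with $J(v)=\varphi_{k-1}$. Let $\theta_0$ be the point that Assumption C assigns to $t$. All three points are non-random.

*Step 3: Choice of sample size.* Let $\Lambda$ be a large constant, to be fixed in Step 4. The sequence $\delta_\ell/\kappa_\ell$, $\ell\ge k$, decreases from $\delta_k/2$ to zero, and its successive ratios are bounded below. Take the last $\ell$ with $\delta_\ell/\kappa_\ell\ge\Lambda\delta_k^2$, and put $n=n_\ell$ and $\kappa=\kappa_\ell$. For large $k$ we have $\ell>k$ and $\delta_\ell/\kappa\asymp\delta_k^2$.

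If $s>0$, then $\kappa\asymp(\delta_k/\delta_\ell)^s$, which gives
$$
\delta_k\asymp n^{-(1+s)/(\alpha(2+s))},\qquad\kappa\asymp n^{s/(\alpha(2+s))}.
$$
If $s=0$, then $\kappa=2(\ell-k+1)$ and $\ell/k\to2$, which gives
$$
\delta_k\asymp n^{-1/(2\alpha)}(\log n)^{-1/2},\qquad\kappa\asymp\log n .
$$
In both cases $\delta_k\kappa^{-q}\asymp r_n$. Because $s<\alpha/2-1$, we also have $n\delta_k^{2+\alpha}\to\infty$. In particular, $n\delta_k^2\to\infty$, and $n_k/n\le\delta_k^2$ for large $k$.

*Step 4: Exclusion of all coefficients.* Put $\tau=\gamma/(2\kappa)$ and $r=c_0\tau^q\delta_k$, so that $r\asymp r_n$. Both $u$ and $v$ lie within $C\delta_k$ of $\theta_0$. By (3.1) and Chebyshev's inequality,
$$
\min\{L_n(u),L_n(v)\}\ge L_n(\theta_0)-C_1\delta_k^2
$$
with probability tending to one, where $C_1$ does not depend on $\Lambda$. Let $\mathcal E$ be the intersection of this event with those in (3.2) and (3.3). For large $k$, $P_{\theta_0}(\mathcal E)\ge1-3\beta$.

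On $\mathcal E$, let $y$ attain the maximum in (3.2), and let $y'$ minimize $J$ over $B(y,\rho\delta_\ell)$. Then $J(y')\le\psi_\ell$ and $L_n(y')\ge L_n(u)+\gamma\delta_\ell$. Any $\theta\in B(\theta_0,r)$ lies in $B(t,\rho\delta_k)$, so (6.1) gives
$$
\kappa^{-1}J(y')+(1-\kappa^{-1})J(v)\le\psi_k\le J(\theta).
$$
On the other hand, (3.3) gives
$$
\begin{aligned}
\kappa^{-1}L_n(y')+(1-\kappa^{-1})L_n(v)-L_n(\theta)
&\ge\frac{\gamma\delta_\ell}{2\kappa}-(C_1+2C_0)\delta_k^2\\
&\ge\Big(\frac{\gamma\Lambda}2-C_1-2C_0\Big)\delta_k^2 .
\end{aligned}
$$
Fix $\Lambda$ so that the last expression exceeds $\delta_k^2$. For every $\lambda\ge0$, one of $y'$ and $v$ then exceeds $\theta$ in penalized likelihood by more than $\delta_k^2$. Hence, on $\mathcal E$,
$$
\widehat\Theta_n(\delta_k^2)\cap B(\theta_0,r)=\emptyset .
$$

*Step 5: A generic parameter.* For large $k$ we have $\theta_0\in U$ and $2\varepsilon_n\le r\le\delta_k$. For this fixed $n$, the map $\theta\mapsto P_\theta(\mathcal E)$ is continuous. So every $\theta$ in a small neighborhood of $\theta_0$ satisfies $P_\theta(\mathcal E)>1-4\beta$ and $B(\theta,\varepsilon_n)\subset B(\theta_0,r)$.

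Let $O_i$ be the set of parameters for which the probability in (1.3) exceeds $1-1/i$ for some $n\ge i$. Since $U$ and $\beta$ were arbitrary, the interior of each $O_i$ is dense. The intersection of these interiors is a dense $G_\delta$ set on which (1.3) holds. $\square$

**Proof of Theorem 2.** Write $\eta=\eta_n$. Define integers $k$ and $L$ by
$$
2^{-k}\le\eta<2^{1-k},\qquad2^{-L}\le n^{-1/\alpha}<2^{1-L}.
$$
For large $n$ we have $k<L$. Since $\eta\ge n^{-1/(2+\alpha)}$, we also have $2^{k\alpha}\le Cn\eta^2$.

We need approximations that are good in two norms at once. Let $\theta',\theta''\in\Theta_\ell$ be nearest to $\theta$ in $h$ and in the sup-norm, respectively. Define $\pi_\ell\theta$ by truncating $\theta'$ pointwise to $[\theta''-2^{-\ell},\theta''+2^{-\ell}]$. This interval contains $\theta$, so $\pi_\ell\theta$ lies pointwise between $\theta$ and $\theta'$. Consequently
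$$
\|\pi_\ell\theta-\theta\|_2\le d_\ell(\theta),\qquad\|\pi_\ell\theta-\theta\|_\infty\le2^{1-\ell}.
$$
The map $\pi_\ell$ takes at most $|\Theta_\ell|^2$ values, and $\pi_\ell\theta=\theta$ when $\ell\ge\operatorname{dep}(\theta)$.

Put $Z_n(f)=(P_n-P_{\theta_0})\log f^2$. For fixed $f,f'$ with values in $[1/b_0,b_0]$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
$$
|Z_n(f)-Z_n(f')|\le C\big(\|f-f'\|_2\sqrt{x/n}+\|f-f'\|_\infty\,x/n\big).
$$
Apply this to all pairs $(\pi_k\theta,\theta_0)$ with $x=C'n\eta^2$. Apply it also to all pairs $(\pi_{\ell+1}\theta,\pi_\ell\theta)$, $k\le\ell<L$, with $x=C'2^{\ell\alpha}+n\eta^2$. For large $C'$, the total probability of failure is at most $\exp(-n\eta^2)$.

Outside this event, sum the bounds, and control $Z_n(\theta)-Z_n(\pi_L\theta)$ by the sup-norm. For all $\theta\in\Theta$ we obtain
$$
|Z_n(\theta)-Z_n(\theta_0)|\le C_2\big\{\eta\,(h(\theta,\theta_0)+\eta)+\mathcal R(\theta)\big\},
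$$
where
$$
\mathcal R(\theta)=\sum_{k\le\ell<\min(L,\operatorname{dep}(\theta))}\Big(\frac{2^{\ell\alpha/2}d_\ell(\theta)}{\sqrt n}+\frac{2^{\ell(\alpha-1)}}n\Big)+2^{-L}1\{\operatorname{dep}(\theta)>L\}.
$$
Choose $\theta^*\in\Theta_k$ within $\eta$ of $\theta_0$, so that $\mathcal R(\theta^*)=0$. Write $\hat h=h(\hat\theta_n,\theta_0)$. Comparing $\hat\theta_n$ with $\theta^*$ in (1.1) and using (3.1),
$$
\hat h^2\le C\eta(\hat h+\eta)+C_2\mathcal R(\hat\theta_n)-\lambda_n\{J(\hat\theta_n)-J(\theta^*)\}. \tag{6.2}
$$

In case (i), $k\asymp L\asymp\log n$ and
$$
\mathcal R(\theta)\le n^{-1/2}L^2\sum_{\ell\ge k}\ell^{-2}2^\ell d_\ell(\theta)+C\eta^2 .
$$
Each $d_\ell$ is 1-Lipschitz for $h$, and $d_\ell(\theta^*)=0$ for $\ell\ge k$. Therefore
$$
J(\theta)-J(\theta^*)\ge\sum_{\ell\ge k}\ell^{-2}2^\ell d_\ell(\theta)-Ck^{-2}2^k\,h(\theta,\theta^*).
$$
For large $K$, the penalty term in (6.2) absorbs the series in the bound for $C_2\mathcal R$. Also $\lambda_nk^{-2}2^k\le CK\eta$. Thus (6.2) gives $\hat h^2\le C\eta(\hat h+\eta)$.

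In case (ii), we have $2^\ell n^{-1/\alpha}\le1$ for $\ell<L$, and $s\le\alpha/2-1$. So the $\ell$th summand of $\mathcal R$ is at most
$$
2n^{-1/\alpha}(2^\ell n^{-1/\alpha})^{\alpha/2-1}\le2n^{-(1+s)/\alpha}2^{\ell s}.
$$
In addition, $2^{-L}\le n^{-(1+s)/\alpha}2^{Ls}$. Hence $C_2\mathcal R\le\lambda_nJ$ for large $K$. Since $\lambda_nJ(\theta^*)\le\lambda_n2^{ks}\le CK\eta^2$, (6.2) again gives $\hat h^2\le C\eta(\hat h+\eta)$.

In both cases it follows that $\hat h=O(\eta)$ outside the exceptional event, with constants that do not depend on $\theta_0$. $\square$

**Proof of Corollary 1.** Suppose that one of the closed sets $\{\underline J\le M\}$ contains a nonempty open set $V$. Take $\varepsilon_n=n^{-b'}$ with $1/(2\alpha)<b'<b$. The proof of Theorem 1 with $s=0$, applied to the open sets $U\subset V$, gives a $\theta_0\in V$ that $J$ misses by $\varepsilon_n$. This contradicts the assumed rate. All these sets are therefore nowhere dense, and $J=\infty$ outside their union. $\square$

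**Proof of Corollary 2.** In the proof of Theorem 2(ii), take $s=\alpha/2-1$, so that $\eta=n^{-1/(2+\alpha)}$. Put $t_n=1-1/k$. For $J=1-1/\operatorname{dep}$, the set $\{J\le t_n\}$ is $\Theta_k$, on which $\mathcal R$ vanishes. The comparison with $\theta^*$ then gives (6.2) without its last two terms. $\square$
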